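\documentclass[10pt,letterpaper]{article}
\usepackage[text={5.5in,8.25in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mtx}[1]{\bm{\mathsf{#1}}}
\newcommand{\M}{\mtx{M}}
\newcommand{\Sk}{\mtx{S}}
\newcommand{\G}{\mtx{G}}
\newcommand{\X}{\mtx{X}}
\newcommand{\W}{\mtx{W}}
\newcommand{\Cl}{\mtx{C}_{\ell}}
\newcommand{\Csk}{\mtx{C}^{\mathrm{sk}}_{\ell}}
\newcommand{\Rpre}{\mtx{R}^{\mathrm{pre}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{Square Sketches Suffice for Max-Norm Pivoting\\ of Tall Matrices}
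\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CQRRPT factors a tall matrix with $n$ columns using pivots chosen on a random sketch. The known guarantees for these pivots lose a factor equal to the restricted condition number of the sketching operator. For a Gaussian sketch with exactly $n$ rows, that factor has order $n$. We prove that under ordinary max-norm pivoting the loss does not depend on the dimensions. With any prescribed probability, every pivot is within a constant factor of the largest remaining column of the input. The quality of the resulting low-rank approximations also passes from the sketch to the input with constant loss, at every rank and in every unitarily invariant norm. If the number of extra rows tends to infinity, however slowly, the first of these constants can be taken to be $64$. No property of the sketch that is uniform over pivot orders can explain these results: over all orders, the worst distortion of trailing column norms is $\sqrt{n}$ up to logarithmic factors. Our analysis accounts in full for the dependence of the pivots on the sketch.
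\end{abstract}

\section{Introduction}

QR with column pivoting (QRCP) is usually carried out with the \textit{max-norm} rule of Businger and Golub \cite{BG65}. At each step, this rule takes the column farthest from the span of those already taken. The CQRRPT algorithm of Melnichenko, Balabanov, Murray, Demmel, Mahoney, and Luszczek \cite{MBM} avoids running the rule on a tall $m\times n$ matrix $\M$. It runs the rule on a sketch $\Sk\M$ with $d\geq n$ rows, and then factors the pivoted input by preconditioned CholeskyQR.

The analysis in \cite[\S2]{MBM} controls both the preconditioner and the pivots through the restricted condition number $\kappa(\Sk|\range(\M))$. This is the condition number of $\Sk\mtx{U}$, where $\mtx{U}$ is an orthonormal basis for $\range(\M)$. For Gaussian $\Sk$ and full-rank $\M$ it is about $(\sqrt d+\sqrt n)/(\sqrt d-\sqrt n)$, and it has order $n$ when $d=n$ \cite{Ede88}.

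One experiment in that paper lies well outside the reach of this analysis. In \cite[\S4.1]{MBM} the sketch is square, with $d=n=2000$, so the theory allows the pivots to deteriorate by a factor in the thousands. The reported pivots are about as good as those computed from $\M$ itself. This leads to our question.
\begin{quote}
How much does max-norm pivoting lose on a sketch that has no oversampling?
\end{quote}
We answer it for Gaussian sketches and arbitrary inputs: it loses a constant factor.

\begin{remark}
The experiment uses a sparse sign matrix $\Sk$ and a uniformly random basis $\mtx{U}$. As $m\to\infty$ with $d$ and $n$ fixed, the product $\Sk\mtx{U}$ converges in distribution to a Gaussian matrix. Our model is therefore the limit of that experiment for very tall inputs.
\end{remark}

\subsection{Why isn't the trailing sketch Gaussian?}\label{subsec:why}

Suppose that $\ell$ pivots are fixed in advance. Eliminating them leaves $q=n-\ell$ columns, and the trailing block of the sketch is a Gaussian sketch, with $D=d-\ell$ rows, of the trailing block of $\M$. Each trailing column norm is then multiplied by a $\chi_D$ random variable, no matter how ill-conditioned $\Sk\mtx{U}$ is.

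This reasoning fails when the sketch chooses the pivots. The remaining columns are the ones that have lost every comparison so far, and their sketches are biased toward being short. One can repair the argument with a union bound over the $\binom{n}{q}$ possible sets of remaining columns. However, a $\chi_D$ variable falls below $\sqrt D/t$ with probability roughly $t^{-D}$. When $d=n$, the union bound therefore only excludes underestimates by factors beyond $n/q$.

\subsection{Earlier guarantees for sketched pivots}

Pivoting on a sketch is the basis of the blocked algorithms of Duersch and Gu \cite{DG17} and Martinsson \textit{et al.} \cite{MQHG17}. Xiao, Gu, and Langou \cite{XGL17} derive a near-greedy guarantee with logarithmic oversampling by treating the trailing sketching operator as Gaussian conditional on the permutation. Duersch and Gu \cite[\S3.3]{DG20} describe the bias that this treatment omits, and they proceed under the same simplifying assumption.

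Analyses that allow for the dependence use properties of the sketch that hold however the pivots are chosen. The inheritance theorems of \cite[\S2.2]{MBM} lose the restricted condition number. Grigori and Xue \cite{GX25} transfer strong rank-revealing properties through subspace embeddings. Dong and Martinsson \cite{DM23} bound the approximation error using a factor that is computed after pivoting. See \cite{EKN26} for a recent survey. We know of no earlier dimension-free bound for max-norm pivoting that accounts for the dependence and remains valid as $d/n\to1$.

Two ideas in our proofs have precedents elsewhere. Conditioning on a convex selection event is standard in selective inference \cite{LSST16}, and Huang and Tikhomirov \cite{HT24} use it to study partial pivoting. Deleting the inputs that a procedure never selects is the idea behind sample compression \cite{LW86}.

\subsection{Contributions and outline}

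Section~\ref{sec:results} states our results. Theorem~\ref{thm:main} gives dimension-free guarantees for the unmodified max-norm rule whenever $d\geq n$. Theorem~\ref{thm:all} determines, up to logarithms, the best guarantee that holds for all pivot orders at once. For a square sketch, the three analyses compare as follows.
\begin{center}
\begin{tabular}{lc}
\hline
 & Distortion of trailing column norms\\
\hline
Bound from the restricted condition number & $n$\\
Worst case over all pivot orders & $\sqrt n$, up to logarithms\\
Max-norm pivots & $\mathcal{O}(1)$\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:bias} analyzes the selection bias and proves Theorem~\ref{thm:main}. Its main new step is Lemma~\ref{lem:transfer}, which replaces the count $\binom{n}{q}$ by counts that do not involve $n$. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:moment} carries out a moment calculation, and Appendix~\ref{app:all} proves Theorem~\ref{thm:all}.

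\subsection{Definitions and notation}\label{subsec:notation}

We work in exact arithmetic. The matrix $\M\in\R^{m\times n}$ is fixed, has rank $k$, and has columns $\bm m_1,\dots,\bm m_n$. The operator $\Sk$ is $d\times m$ with $d\geq n$. It is \textit{standard Gaussian}, meaning that its entries are independent with mean zero and variance one. (Rescaling $\Sk$ does not affect the pivots.) Almost surely, $\Sk$ is injective on $\range(\M)$. The max-norm rule breaks ties in favor of the smallest column index. We write $\X^*$ for the transpose of $\X$.

\paragraph{Trailing blocks.}
Let $J$ be a permutation vector whose first $k$ entries index linearly independent columns. Let $\mtx{R}$ and $\mtx{R}^{\mathrm{sk}}$ be the $k\times n$ R-factors of $\M[:,J]$ and $\Sk\M[:,J]$. For $0\leq\ell<k$, set $\Cl=\mtx{R}[\ell+1{:}k,\ \ell+1{:}n]$, and define $\Csk$ in the same way. For each nonzero column of $\Cl$, put
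\[
\rho_{\ell,j}=\frac{\|\Csk[:,j]\|_2}{\sqrt{d-\ell}\;\|\Cl[:,j]\|_2},
\qquad\text{and let}\qquad
\kappa_\ell=\frac{\max_j\rho_{\ell,j}}{\min_j\rho_{\ell,j}}.
\]
We call $\kappa_\ell$ the \textit{spread} at step $\ell$. It measures how badly the sketch can misjudge a comparison between two candidates, and it never exceeds $\kappa(\Sk|\range(\M))$.

We regard a unitarily invariant norm as a function of the singular values, so that it applies to matrices of different sizes. In such a norm, $\err_\ell(\X)$ is the distance from $\X$ to the matrices of rank at most $\ell$.

\paragraph{Two Gaussian inequalities.}
An $a\times b$ standard Gaussian matrix $\G$ satisfies
\begin{equation}\label{eq:norm}
\Prob\{\|\G\|_2>\sqrt a+\sqrt b+x\}\leq e^{-x^2/2}\qquad (x\geq0),
\end{equation}
and the term $\sqrt b$ can be dropped when $b=1$ \cite{DS01}. We also use Royen's Gaussian correlation inequality \cite{Roy14}: if $K_1$ and $K_2$ are convex and symmetric about the origin, then
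\begin{equation}\label{eq:gci}
\Prob\{\G\in K_1\cap K_2\}\geq\Prob\{\G\in K_1\}\,\Prob\{\G\in K_2\}.
\end{equation}

\section{What a square sketch can and cannot do}\label{sec:results}

\subsection{Max-norm pivots}

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $J$ come from max-norm pivoting on $\Sk\M$, where $d\geq n$. Fix $\delta\in(0,1)$ and set $K=C\delta^{-3/(d-n+1)}$. With probability at least $1-\delta$, the following hold for all $0\leq\ell<k$.
\begin{enumerate}
\item[(a)] We have $K^{-1}\leq\rho_{\ell,j}\leq K$ for all $j$, and $\kappa_\ell\leq K$.
\item[(b)] The next pivot is nearly greedy for $\M$:
\[
|\mtx{R}[\ell+1,\ell+1]|\geq K^{-1}\max_j\|\Cl[:,j]\|_2.
\]
\item[(c)] In every unitarily invariant norm,
\[
\frac{\|\Cl\|}{\err_\ell(\M)}\leq K\,\frac{\|\Csk\|}{\err_\ell(\Sk\M)}.
\]
\end{enumerate}
Moreover, for any $D_0\geq1$, with probability at least $1-Ce^{-cD_0}$, statement (b) holds with $K=64$ at all steps with $d-\ell\geq D_0$.
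\end{theorem}

In the spectral norm, part (c) is the inheritance bound for $\|\Cl\|_2$ from \cite[\S2.2]{MBM}, with the restricted condition number replaced by a constant. Part (b) says that CQRRPT performs approximate greedy pivoting on $\M$, also called weak greedy selection. The convergence theory for such methods \cite{DPW13,Gil26} therefore applies with a parameter independent of $m$ and $n$.

\subsection{Arbitrary pivots}

One might hope to prove Theorem~\ref{thm:main} by showing that a square sketch has bounded spread for every permutation. The next result rules this out.

\begin{theorem}\label{thm:all}
Let $d=n=k$, and let $\kappa_{\max}$ be the largest value of $\kappa_\ell$ over all steps and all permutations. For each $\delta\in(0,1)$ there are $C_\delta,c_\delta>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] For every $\M$, we have $\kappa_{\max}\leq C_\delta\sqrt n\,(\log n)^{3/4}$ with probability at least $1-\delta$.
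\item[(b)] For some $\M$, we have $\kappa_{\max}\geq c_\delta\sqrt n\,(\log n)^{-1/4}$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

So there can be sets of pivots after which the sketch is badly misleading. Theorem~\ref{thm:main} shows that the max-norm rule is unlikely to reach one.

\subsection{Consequences for rank estimation}

CQRRPT estimates numerical rank in two stages \cite[\S3.3]{MBM}, and Theorem~\ref{thm:main} bears on both.

The first stage examines $\|\Csk\|_{\mathrm F}$. By part (a), the quantity $\|\Csk\|_{\mathrm F}/\sqrt{d-\ell}$ estimates $\|\Cl\|_{\mathrm F}$ within a factor $K$, simultaneously for all $\ell$. The customary normalization by $\sqrt d$ does not have this property when $d$ is close to $n$.

The second stage estimates the condition number of the Cholesky factor $\Rpre$, and the preferred estimate in \cite{MBM} is $\kappa(\diag(\Rpre))$. For full-rank $\M$ we have $\Rpre=\mtx{R}(\mtx{R}^{\mathrm{sk}})^{-1}$, and so $|\Rpre[\ell+1,\ell+1]|^{-1}=\sqrt{d-\ell}\,\rho_{\ell,1}$. Part (a) gives
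\[
K^{-2}\sqrt{\frac{d}{d-n+1}}\;\leq\;\kappa(\diag(\Rpre))\;\leq\;K^{2}\sqrt{\frac{d}{d-n+1}}.
\]
The true value $\kappa(\Rpre)$ equals the restricted condition number \cite[\S2.1]{MBM}. For a square sketch, the estimate therefore has order $\sqrt n$ while the true value has order $n$, for every full-rank input.

\section{Selection bias}\label{sec:bias}

Until Section~\ref{subsec:proof}, we fix a step $0\leq \ell<k$ and write
\[
q=n-\ell,\qquad D=d-\ell,\qquad\text{so that}\quad 1\leq q\leq D.
\]

\subsection{Setting the remaining columns aside}

Columns that are never selected have no effect on the order of those that are. We use this fact to give each possible set of remaining columns its own coordinate system.

Call $T\subset\{1,\dots,n\}$ \textit{admissible} if $|T|=q$ and the columns of $\M$ outside $T$ are linearly independent. Let $V_T$ be their span, with orthogonal projector $\mtx{P}_T$. Let $\W_T$ be an orthonormal basis for the orthogonal complement of $V_T$ in $\range(\M)$. It has $k-\ell\leq q$ columns. All of these objects are deterministic.

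Run the max-norm rule on only those columns of $\Sk\M$ that lie outside $T$, and let $i_1,\dots,i_\ell$ be the resulting order. Apply Gram--Schmidt to the list
\begin{equation}\label{eq:list}
(\Sk\mtx{P}_T\bm m_j)_{j\in T},\quad \Sk\bm m_{i_1},\ \dots,\ \Sk\bm m_{i_\ell},
\end{equation}
skipping any vector that depends on its predecessors. This yields an orthonormal basis for $\Sk V_T$, which we label \textit{backwards} as $\bm o_d,\bm o_{d-1},\dots,\bm o_{D+1}$. Complete it by a fixed measurable rule to an orthogonal matrix $\mtx{O}_T=[\bm o_1,\dots,\bm o_d]$, and define
\[
\X_T=\mtx{O}_T^*\Sk\W_T,\qquad \G_T=\X_T[1{:}D,\,:\,].
\]
The matrix $\mtx{O}_T$ is a function of $\Sk\mtx{P}_T$, which is independent of $\Sk\W_T$. Hence, for each fixed $T$, the matrix $\X_T$ is standard Gaussian and independent of $\Sk\mtx{P}_T$.

Now run the rule on all of $\Sk\M$. Let $\hat T$ be the set of columns that remain after $\ell$ pivots, which is almost surely admissible. A hat on any other symbol means that it is evaluated at $T=\hat T$. The vectors $\bm o_1,\dots,\bm o_D$ span $(\Sk V_T)^\perp$. Therefore, up to a common reordering of columns and isometries acting on the left,
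\begin{equation}\label{eq:blocks}
\Cl=\hat{\W}^*\M[:,\hat T]\qquad\text{and}\qquad \Csk=\hat{\G}\,\hat{\W}^*\M[:,\hat T].
\end{equation}
Our task is to understand $\hat{\G}$, which is not Gaussian in general.

Let $E_T(h)$ be the event that the first $h$ pivots of the full run avoid $T$. These events decrease with $h$, and $E_T(\ell)=\{\hat T=T\}$.

\begin{lemma}\label{lem:survival}
Let $T$ be admissible. Suppose that either
\[
\text{(i)}\ \ r=D\ \text{ and }\ h=\ell,\qquad\text{or}\qquad\text{(ii)}\ \ r\geq D\ \text{ and }\ h=d-r-q\geq1.
\]
Given $\Sk\mtx{P}_T$ and the last $d-r$ rows of $\X_T$, the event $E_T(h)$ is defined by upper bounds, weak or strict, on the numbers
\[
\|\X_T[1{:}r,\,:\,]\,\W_T^*\bm m_j\|_2^2,\qquad j\in T.
\]
\end{lemma}

\begin{proof}
As long as the full run avoids $T$, it selects $i_1,i_2,\dots$ in order. Let $L_a$ be the span of $\Sk\bm m_{i_1},\dots,\Sk\bm m_{i_a}$. By induction on the steps, $E_T(h)$ holds exactly when
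\[
\operatorname{dist}(\Sk\bm m_j,L_a)^2\leq\operatorname{dist}(\Sk\bm m_{i_{a+1}},L_a)^2
\qquad\text{for all } j\in T \text{ and } 0\leq a<h,
\]
with strict inequality if $j<i_{a+1}$. The right-hand side depends only on $\Sk\mtx{P}_T$.

The span of $\bm o_{r+1},\dots,\bm o_d$ contains $L_h$ and all the vectors $\Sk\mtx{P}_T\bm m_j$ with $j\in T$. In case (i), this is because that span is $\Sk V_T$. In case (ii), it is because that span contains the first $d-r=q+h$ vectors of \eqref{eq:list}. Now write
\[
\Sk\bm m_j=\Sk\mtx{P}_T\bm m_j+\mtx{O}_T\X_T\W_T^*\bm m_j .
\]
The left-hand side of the inequality is thus $\|\X_T[1{:}r,\,:\,]\W_T^*\bm m_j\|_2^2$ plus a term that depends only on $\Sk\mtx{P}_T$ and the last $d-r$ rows of $\X_T$.
\end{proof}

By a \textit{test vector} we mean a deterministic choice of a unit vector $\bm z_T\in\R^{k-\ell}$ for each admissible $T$. Examples include a normalized column and a left singular vector of $\W_T^*\M[:,T]$.

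\subsection{Pivoting does not inflate the sketch}

Upper tails need no correction for selection.

\begin{proposition}\label{prop:upper}
For every admissible $T$, every seminorm $N$, and every $x\geq0$,
\[
\Prob\{\hat T=T,\ N(\G_T)>x\}\leq\Prob\{\hat T=T\}\,\Prob\{N(\G_T)>x\}.
\]
In particular, for every test vector and every $\tau\geq0$,
\begin{equation}\label{eq:upper}
\Prob\{\|\hat{\G}\|_2>(2+\tau)\sqrt D\}\leq e^{-\tau^2D/2},
\qquad
\Prob\{\|\hat{\G}\hat{\bm z}\|_2>(1+\tau)\sqrt D\}\leq e^{-\tau^2D/2}.
\end{equation}
\end{proposition}

\begin{proof}
Condition on $\Sk\mtx{P}_T$ and the last $\ell$ rows of $\X_T$. The matrix $\G_T$ remains standard Gaussian. By Lemma~\ref{lem:survival}(i), the event $\hat T=T$ says that $\G_T$ lies in a symmetric convex set. Apply \eqref{eq:gci} to this set and $\{N\leq x\}$, pass to the complement of the latter, and average over the conditioning. To get \eqref{eq:upper}, use \eqref{eq:norm} and sum over $T$.
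\end{proof}

\subsection{Early pivots see lengths but not directions}

Lower tails are where the bias acts. Here we use case (ii) of Lemma~\ref{lem:survival}, which shows that the early comparisons are blind to rotations of the first $r$ rows of $\X_T$. The direction of a vector in those coordinates can only be biased by the later comparisons, and these involve at most $r+q$ columns.

Fix a test vector. Let $y_{T,1},\dots,y_{T,d}$ be the entries of $\X_T\bm z_T$. Extend this sequence by independent standard normal variables $y_{T,d+1},y_{T,d+2},\dots$, which are independent of $\Sk$ and the same for every $T$. Put
\[
s_{T,r}=\sum_{a\leq r}y_{T,a}^2,\qquad \bm\theta_{T,r}=(y_{T,1},\dots,y_{T,r})/\sqrt{s_{T,r}}.
\]
Note that $\hat s_D=\|\hat{\G}\hat{\bm z}\|_2^2$, and that $\hat s_r/r\to1$ almost surely as $r\to\infty$.

\begin{lemma}\label{lem:transfer}
Let $r\geq D$, and let $\bm\theta$ be uniform on the unit sphere of $\R^r$. For every measurable $f\geq0$,
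\[
\E f(\hat{\bm\theta}_r)\leq\binom{r+q}{q}\,\E f(\bm\theta).
\]
\end{lemma}

\begin{proof}
Set $h=\max\{d-r-q,0\}$, so that $h\leq\ell$. For fixed $T$, the vector $\bm\theta_{T,r}$ is uniform on the sphere. We claim that it is independent of $E_T(h)$.

This is trivial if $h=0$. Otherwise, multiply $\X_T[1{:}r,\,:\,]$ on the left by an independent Haar-distributed orthogonal matrix. Doing so preserves the joint law of $(\Sk\mtx{P}_T,\X_T)$. By Lemma~\ref{lem:survival}(ii), it does not change whether $E_T(h)$ occurs. It also replaces $\bm\theta_{T,r}$ by a uniform vector independent of $\Sk$. This proves the claim.

Since $\hat T=T$ implies $E_T(h)$, we obtain
\[
\E f(\hat{\bm\theta}_r)\leq\sum_T\E\big[f(\bm\theta_{T,r})\,1_{E_T(h)}\big]
=\E f(\bm\theta)\cdot\E\sum_T1_{E_T(h)}.
\]
In any run, at most $\binom{n-h}{q}$ sets $T$ avoid the first $h$ pivots. Finally, $n\leq d$ gives $n-h\leq r+q$.
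\end{proof}

The lemma controls directions, while we need to control a length. We pass from one to the other by writing $\hat s_D/D$ as a telescoping product of ratios of the averages $\hat s_r/r$. Each ratio is a function of a direction.

A rough count shows why this works. Between $r$ and $2r$ coordinates, the logarithm of the ratio fluctuates on the scale $r^{-1/2}$. The factor in Lemma~\ref{lem:transfer} can shift it by about $\sqrt{(q/r)\log(er/q)}$. These shifts have a bounded sum over $r=D,2D,4D,\dots$. Appendix~\ref{app:moment} carries out a finer version of this calculation and proves the following.

\begin{theorem}\label{thm:moment}
For every test vector and every $0<\sigma<D$,
\[
\E\left(\frac{\sqrt D}{\|\hat{\G}\hat{\bm z}\|_2}\right)^{\sigma}\leq\frac{4D}{D-\sigma}\,e^{(\pi+1)D}.
\]
Consequently, for all $t\geq63$,
\begin{equation}\label{eq:lower}
\Prob\{\|\hat{\G}\hat{\bm z}\|_2<\sqrt D/t\}\leq 11\,D\,(\log t)\,(63/t)^D.
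\end{equation}
\end{theorem}

The range $\sigma<D$ is the same as for pivots fixed in advance, where the moment of order $D$ is already infinite.

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Put $p=d-n$ and $\epsilon=\delta^{1/(p+1)}$, so that $D=q+p$ at every step. For a large absolute constant $C_1\geq252$, set
\[
t=C_1\epsilon^{-5/4},\qquad \Lambda=2+\sqrt{2\log(6/\epsilon)}.
\]
Then $t^2\Lambda^2\leq C\epsilon^{-3}=K$ for a suitable $C$. We use three events.

\paragraph{Lower bounds.}
At each step, take as test vectors the normalized columns of $\W_T^*\M[:,T]$ and its left singular vectors. A zero column is replaced by any unit vector. This gives at most $2q$ test vectors. Our first event is that $\|\hat{\G}\hat{\bm z}\|_2\geq\sqrt D/t$ for all of them, at all steps. Let $\xi=63/t\leq1/4$. By \eqref{eq:lower} and $D\leq q(p+1)$, this event fails with probability at most
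\[
22(p+1)(\log t)\,\xi^{p+1}\sum_{q\geq1}q^2\xi^{q-1}
\leq66(p+1)(\log t)\,\xi^{p+1}
\leq(132\,\xi\log t)^{p+1}.
\]
Since $\log t\leq5t^{1/5}$, this is at most $\delta/3$ when $C_1$ is large enough.

\paragraph{Upper bounds.}
Our second event is that $\|\hat{\G}\|_2\leq\Lambda\sqrt D$ at all steps. By \eqref{eq:upper}, it fails with probability at most $\sum_{D\geq p+1}(\epsilon/6)^D\leq\delta/5$.

For the third event, split the compact SVD as $\M=\mtx{U}_1\mtx{\Sigma}_1\mtx{V}_1^*+\mtx{U}_2\mtx{\Sigma}_2\mtx{V}_2^*$, where the first term holds the $\ell$ largest singular values. Let $\mtx{O}$ be an orthonormal basis for $\range(\Sk\mtx{U}_1)^\perp$. Then $\mtx{O}^*\Sk\mtx{U}_2$ is a $D\times(k-\ell)$ standard Gaussian matrix. By \eqref{eq:norm}, its norm is at most $\Lambda\sqrt D$ at all steps, except with probability $\delta/5$. The matrix $(\mtx{I}-\mtx{O}\mtx{O}^*)\Sk\M$ has rank at most $\ell$, so on this event
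\begin{equation}\label{eq:err}
\err_\ell(\Sk\M)\leq\|\mtx{O}^*\Sk\mtx{U}_2\mtx{\Sigma}_2\|\leq\Lambda\sqrt D\,\err_\ell(\M).
\end{equation}

\paragraph{Putting the bounds together.}
All three events hold with probability at least $1-\delta$. On them, \eqref{eq:blocks} gives $1/t\leq\rho_{\ell,j}\leq\Lambda$, which proves (a). The first column of $\Csk$ is its longest, so
\[
|\mtx{R}[\ell+1,\ell+1]|=\|\Cl[:,1]\|_2\geq\kappa_\ell^{-1}\max_j\|\Cl[:,j]\|_2.
\]
This proves (b).

For (c), let $\|\cdot\|_{(a)}$ denote the sum of the $a$ largest singular values, where $a\leq k-\ell$. Let $\mtx{Z}$ and $\mtx{\Sigma}$ hold the $a$ leading left singular vectors and singular values of $\hat{\W}^*\M[:,\hat T]$. By \eqref{eq:blocks} and the duality between the spectral and nuclear norms,
\[
\|\Csk\|_{(a)}\geq\|\hat{\G}\mtx{Z}\mtx{\Sigma}\|_{(a)}
\geq\frac{\tr\big((\hat{\G}\mtx{Z})^*\hat{\G}\mtx{Z}\mtx{\Sigma}\big)}{\|\hat{\G}\mtx{Z}\|_2}
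\geq\frac{\sqrt D}{t^2\Lambda}\,\|\Cl\|_{(a)}.
\]
By Ky Fan's dominance theorem, the inequality between the outer terms holds in every unitarily invariant norm. Combining it with \eqref{eq:err} proves (c).

For the last claim, apply \eqref{eq:lower} with $t=63.5$, and the second bound in \eqref{eq:upper} with $\tau=0.007$, to the $q\leq D$ normalized columns. This gives $\kappa_\ell\leq63.5\cdot1.007<64$, except with probability
\[
D\left[11D(\log 63.5)(63/63.5)^D+e^{-\tau^2D/2}\right].
\]
The sum of these probabilities over $D\geq D_0$ is at most $Ce^{-cD_0}$. \qed

\section{Conclusion}\label{sec:conclusion}

CQRRPT uses one sketch for two purposes, and they have different requirements. A well-conditioned CholeskyQR step needs oversampling proportional to $n$. For Gaussian sketches, pivots that are greedy up to a constant need none. The reason is that the early comparisons cannot detect the directions that matter at the later steps.

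Several questions remain. We do not know the best constant in Theorem~\ref{thm:main}(b), and we expect it to be far below $64$. Our proofs rely on rotational invariance, so they do not cover sparse operators applied directly to $\M$. Some restriction is needed there, since a square sparse sketch of a coherent matrix can lose rank. Finally, the count in Lemma~\ref{lem:transfer} is useful because the remaining columns are no more numerous than the remaining rows. Sketches with many more columns than rows, such as those in \cite{DG17,MQHG17}, would need a different argument.

\begin{thebibliography}{MQHG17}
\small

\bibitem[BG65]{BG65}
P.~Businger and G.~H. Golub, \textit{Linear least squares solutions by Householder transformations}, Numer. Math. 7 (1965), 269--276.

\bibitem[DG17]{DG17}
J.~A. Duersch and M.~Gu, \textit{Randomized QR with column pivoting}, SIAM J. Sci. Comput. 39 (2017), C263--C291.

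\bibitem[DG20]{DG20}
J.~A. Duersch and M.~Gu, \textit{Randomized projection for rank-revealing matrix factorizations and low-rank approximations}, SIAM Rev. 62 (2020). arXiv:2008.04447.

\bibitem[DM23]{DM23}
Y.~Dong and P.-G. Martinsson, \textit{Simpler is better: a comparative study of randomized pivoting algorithms for CUR and interpolative decompositions}, Adv. Comput. Math. 49 (2023).

\bibitem[DPW13]{DPW13}
R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \textit{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx. 37 (2013), 455--466.

\bibitem[DS01]{DS01}
K.~R. Davidson and S.~J. Szarek, \textit{Local operator theory, random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces, Vol.~I, 2001, 317--366.

\bibitem[Ede88]{Ede88}
A.~Edelman, \textit{Eigenvalues and condition numbers of random matrices}, SIAM J. Matrix Anal. Appl. 9 (1988), 543--560.

\bibitem[EKN26]{EKN26}
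E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa, \textit{Randomized algorithms in numerical linear algebra for scientific computing}, 2026. arXiv:2610.38157.

\bibitem[Gil26]{Gil26}
M.~A. Gilles, \textit{Convergence rates for pivoted QR and LU}, 2026. arXiv:2607.26863.

\bibitem[GX25]{GX25}
L.~Grigori and Z.~Xue, \textit{Randomized strong rank-revealing QR for column subset selection and low-rank matrix approximation}, 2025. arXiv:2503.18496.

\bibitem[HT24]{HT24}
H.~Huang and K.~Tikhomirov, \textit{Average-case analysis of the Gaussian elimination with partial pivoting}, Probab. Theory Related Fields 189 (2024).

\bibitem[LSST16]{LSST16}
J.~D. Lee, D.~L. Sun, Y.~Sun, and J.~E. Taylor, \textit{Exact post-selection inference, with application to the lasso}, Ann. Statist. 44 (2016), 907--927.

\bibitem[LW86]{LW86}
N.~Littlestone and M.~Warmuth, \textit{Relating data compression and learnability}, technical report, University of California, Santa Cruz, 1986.

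\bibitem[MBM+23]{MBM}
M.~Melnichenko, O.~Balabanov, R.~Murray, J.~Demmel, M.~W. Mahoney, and P.~Luszczek, \textit{CholeskyQR with randomization and pivoting for tall matrices (CQRRPT)}, 2023. arXiv:2311.08316.

\bibitem[MQHG17]{MQHG17}
P.-G. Martinsson, G.~Quintana-Ort\'{\i}, N.~Heavner, and R.~van~de Geijn, \textit{Householder QR factorization with randomization for column pivoting (HQRRP)}, SIAM J. Sci. Comput. 39 (2017), C96--C115.

\bibitem[Roy14]{Roy14}
T.~Royen, \textit{A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions}, Far East J. Theor. Stat. 48 (2014), 139--145.

\bibitem[XGL17]{XGL17}
J.~Xiao, M.~Gu, and J.~Langou, \textit{Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations}, Proc. IEEE HiPC, 2017, 233--242.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

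\paragraph{Exponential increments.}
For $j\geq0$, set
\[
r_j=D+2j,\qquad w_j=\sqrt{D/r_j},\qquad \lambda_j=\sigma w_j/D<1,\qquad L_j=\log(\hat s_{r_{j+1}}/\hat s_{r_j}).
\]
The variables $L_0,\dots,L_i$ are functions of $\hat{\bm\theta}_{r_{i+1}}$. If that vector were uniform, the ratios $\hat s_{r_j}/\hat s_{r_{j+1}}$ would be independent with distributions $\mathrm{Beta}(r_j/2,1)$. The variables $r_jL_j/2$ would then be independent standard exponentials, each with moment generating function $(1-\lambda)^{-1}$.

We bound the factor in Lemma~\ref{lem:transfer} using $q\leq D$:
\[
\binom{r_{i+1}+q}{q}\leq\binom{r_{i+1}+D}{D}
=\binom{2D}{D}\prod_{r=D+1}^{r_{i+1}}\Big(1+\frac Dr\Big)
\leq4^D\prod_{j=0}^{i}(1+w_j^2)^2.
\]
The lemma therefore gives $\E e^{Y_i}\leq1$ for every $i\geq0$, where
\[
Y_i=-D\log4+\sum_{j=0}^{i}\Big[\tfrac12\lambda_jr_jL_j+\log(1-\lambda_j)-2\log(1+w_j^2)\Big].
\]

\paragraph{Combining the scales.}
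The weights $w_j$ decrease from $w_0=1$. Thus
\[
Z_I=\sum_{i<I}(w_i-w_{i+1})Y_i+w_IY_I
\]
is a convex combination of $Y_0,\dots,Y_I$, and convexity of the exponential gives $\E e^{Z_I}\leq1$. In $Z_I$, the $j^{\text{th}}$ bracket has total weight $w_j$. Since $w_j\lambda_jr_j=\sigma$, the terms in $L_j$ telescope to $(\sigma/2)\log(\hat s_{r_{I+1}}/\hat s_D)$. Hence
\begin{equation}\label{eq:telescoped}
\E\left(\frac{\hat s_{r_{I+1}}/r_{I+1}}{\hat s_D/D}\right)^{\sigma/2}\leq e^{A_I+B_I},
\end{equation}
where
\begin{align*}
A_I&=D\log4+2\sum_{j=0}^{I}w_j\log(1+w_j^2),\\
B_I&=\sum_{j=0}^{I}\Big[-w_j\log(1-\lambda_j)-\frac\sigma2\log\frac{r_{j+1}}{r_j}\Big].
\end{align*}

\paragraph{Evaluating the sums.}
For any nonnegative increasing function $\varphi$ on $(0,1)$,
\begin{equation}\label{eq:riemann}
\sum_{j\geq1}\varphi(w_j)\leq\frac12\int_D^\infty\varphi\big(\sqrt{D/r}\big)\,dr=D\int_0^1\frac{\varphi(w)}{w^3}\,dw.
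\end{equation}
Since $2\int_0^1w^{-2}\log(1+w^2)\,dw=\pi-\log4$, and the term $j=0$ equals $\log 4$, we get
\[
A_I\leq\pi D+\log4.
\]

Next let $\psi(\lambda)=-\log(1-\lambda)-\lambda=\sum_{a\geq2}\lambda^a/a$. We have $w_j\lambda_j=\sigma/r_j$ and $\log(r_{j+1}/r_j)\geq2/r_{j+1}$. It follows that
\[
B_I\leq\sum_{j\geq0}\Big[w_j\psi(\lambda_j)+\frac{\sigma}{r_j}-\frac{\sigma}{r_{j+1}}\Big]
\leq\psi\Big(\frac\sigma D\Big)+\frac\sigma D+\sum_{j\geq1}w_j\psi(w_j).
\]
Now $\int_0^1w^{-2}\psi(w)\,dw=\sum_{a\geq2}1/(a(a-1))=1$, so \eqref{eq:riemann} gives
\[
B_I\leq\log\frac{D}{D-\sigma}+D.
\]

Let $I\to\infty$ in \eqref{eq:telescoped}. Since $\hat s_r/r\to1$ almost surely, Fatou's lemma proves the moment bound. For \eqref{eq:lower}, apply Markov's inequality with $\sigma=D-1/\log t$, and use $e^{\pi+1}<63$ and $4e<11$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

By rotational invariance we may take $m=n$, so that $\Sk$ is square. Set
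\[
q_0=\lfloor\sqrt n\,(\log n)^{-1/4}\rfloor.
\]
The constants $C_\delta$ and $c_\delta$ may change from line to line. We will use the Chernoff bound $\Prob\{\chi_a^2\leq\beta a\}\leq(e\beta)^{a/2}$.

For each set $T$ of size $q$, the matrix $\G_T$ is $q\times q$ standard Gaussian. Apply \eqref{eq:norm} with $x=2\sqrt{q\log n}$, and take a union bound over the at most $n^q$ sets of each size. With probability $1-o(1)$,
\begin{equation}\label{eq:uniform}
\|\G_T\|_2\leq4\sqrt{|T|\log n}\qquad\text{for all } T\neq\emptyset.
\end{equation}

\subsection{The upper bound}

By \eqref{eq:uniform}, every ratio $\rho_{\ell,j}$ is at most $4\sqrt{\log n}$, for every permutation. It remains to show that every ratio is at least $c_\delta n^{-1/2}(\log n)^{-1/4}$.

\paragraph{Many remaining columns.}
For each $q$, there are $q\binom nq\leq(2en/q)^q$ choices of a set $T$ and a column in it. The probability that one of their ratios is below $q/(20n)$ is at most $(2e^{3/2}/20)^q\leq2^{-q}$. Summing over $q\geq q_0$ proves the desired bound for these $q$, with probability $1-o(1)$.

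\paragraph{Few remaining columns.}
Let $q<q_0$. Let $\bm z\perp V_T$ be the normalized residual of a column in $T$, and let $\rho$ be its ratio. For every $\bm v\in V_T$,
\[
1=\langle\bm z,\bm z+\bm v\rangle\leq\|(\Sk^*)^{-1}\bm z\|_2\,\|\Sk(\bm z+\bm v)\|_2.
\]
Minimize over $\bm v$, and write $\bm v_1,\dots,\bm v_n$ for the right singular vectors of $\Sk$. This gives
\begin{equation}\label{eq:dual}
\frac{1}{q\rho^2}\leq\|\Sk^{-1}\|_{\mathrm F}^2\,\max_i\langle\bm v_i,\bm z\rangle^2.
\end{equation}
Up to sign, each $\bm v_i$ is uniform on the sphere, so $\Prob\{\langle\bm v_i,\bm z\rangle^2>x/n\}\leq2e^{-x/2}$. There are at most $n^{q_0+2}$ pairs $(i,\bm z)$. With probability $1-o(1)$, all of these squared inner products are therefore at most $10q_0(\log n)/n$.

To bound the Frobenius norm, let $\bm g$ be an independent standard Gaussian vector. Then $\|\Sk^{-1}\bm g\|_2^2$ is distributed as a ratio $\chi_n^2/\chi_1^2$ of independent variables. Given $\Sk$, the Paley--Zygmund inequality shows that it is at least $\|\Sk^{-1}\|_{\mathrm F}^2/2$ with probability at least $1/12$. Hence $\|\Sk^{-1}\|_{\mathrm F}^2\leq C_\delta n$ with probability at least $1-\delta/2$. Now \eqref{eq:dual} yields $\rho\geq c_\delta/(q_0\sqrt{\log n})$, which proves part (a).

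\subsection{The lower bound}

Take $\M=[\bm e_1,\dots,\bm e_{n-1},\bm 1]$, where $\bm1$ is the vector of all ones. Multiply the last right singular vector of $\Sk$ by an independent random sign and an independent $\chi_n$ variable. The result is a standard Gaussian vector $\bm g$ with $\|\Sk\bm g\|_2=\sigma_{\min}(\Sk)\|\bm g\|_2$.

For large $n$, the following hold together with probability at least $1-\delta/2$.
\begin{itemize}
\item $\|\Sk\bm g\|_2\leq C_\delta$. This is because $n\,\sigma_{\min}(\Sk)^2$ converges in distribution \cite{Ede88}.
\item $c_\delta\leq|g_n|\leq C_\delta$.
\item At least $q_0-1$ other entries of $\bm g$ lie within $C_\delta q_0/n$ of $g_n$. Indeed, given a bounded value of $g_n$, the number of such entries is binomial, with mean at least $2q_0$ once this constant is large enough.
\end{itemize}
Let $T$ consist of $n$ and the indices of $q_0-1$ such entries, and consider any permutation that puts $T$ last. Then $V_T$ is the span of the coordinate vectors outside $T$, so we can take $\W_T=\mtx{I}[:,T]$.

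The residual of the column $\bm1$ has coordinates $\bm1[T]$ and norm $\sqrt{q_0}$. We also have $\|\G_T\bm g[T]\|_2=\operatorname{dist}(\Sk\bm g,\Sk V_T)\leq\|\Sk\bm g\|_2$. By \eqref{eq:uniform},
\begin{align*}
|g_n|\,\|\G_T\bm1[T]\|_2
&\leq\|\Sk\bm g\|_2+\|\G_T\|_2\,\|\bm g[T]-g_n\bm1[T]\|_2\\
&\leq C_\delta\big(1+q_0^2\sqrt{\log n}/n\big)\leq 2C_\delta.
\end{align*}
The ratio for this column is therefore at most $C_\delta/q_0$.

The other $q_0-1$ columns in $T$ have orthonormal residuals. For a fixed $T$ containing $n$, their squared sketched residual norms sum to a $\chi^2$ variable with $q_0(q_0-1)$ degrees of freedom. This sum exceeds a quarter of its mean for all such $T$ at once, except with probability
\[
n^{q_0}(e/4)^{q_0(q_0-1)/2}=o(1).
\]
One of these columns thus has ratio at least $1/2$. The spread is then at least $c_\delta q_0$, which proves part (b). \qed

\end{document}
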